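# TRUST–REGION INTERIOR–POINT SQP ALGORITHMS WITH SECOND–ORDER OPTIMALITY ON THE CRITICAL CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trust–region interior–point SQP algorithms of Dennis, Heinkenschloss, and Vicente for problems with a nonlinear state equation and bounds on the controls. We keep their assumptions of smoothness, boundedness, and uniform invertibility of the state Jacobian. They proved that the first–order KKT residual tends to zero along a subsequence. We prove, under the same hypotheses, that it tends to zero along the whole sequence.

Their second–order theorem concerns one limit point and the subspace of the free controls. An example shows that, as stated in their report, it fails without strict complementarity. We replace their optimal decrease condition and prove that every limit point in the domain of the assumptions satisfies the second–order necessary conditions on the whole critical cone. This requires exact Hessians, adjoint multipliers, and Newton–type quasi–normal steps, but no strict complementarity. If the second derivatives are also Lipschitz continuous, an $\epsilon$–approximate version of these conditions is reached in $O(\epsilon^{-3}\log(2/\epsilon))$ iterations.

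The new condition can be met by solving convex subproblems. If the reduced Hessians at nearly stationary iterates have at most $r$ negative eigenvalues, these subproblems take $O(\epsilon^{-(r+7)/2}\log^2(2/\epsilon))$ projected gradient steps in total, besides one spectral decomposition per iteration, however many bounds are degenerate. Under the Exponential Time Hypothesis, no algorithm achieves an exponent $o(r)$.

**Keywords.** SQP methods, trust regions, affine scaling, critical cone, degeneracy, worst–case complexity.

**AMS subject classifications.** 49M37, 90C26, 90C55, 90C60

## 1. Introduction

This paper is concerned with the nonlinear program

$$\text{minimize } f(y,u)\quad\text{subject to}\quad C(y,u)=0,\quad u\in\mathcal B=\{u: a\le u\le b\},\tag{1.1}$$

where $y\in\mathbb R^m$, $u\in\mathbb R^p$, and the partial Jacobian $C_y$ is square and invertible. The bounds satisfy $a<b$ and may be infinite. Discretized optimal control problems have this form, with state $y$ and control $u$.

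Dennis, Heinkenschloss, and Vicente [10] combined composite–step SQP methods [9] with the affine scaling of Coleman and Li [7] to solve (1.1). Their global theory has two parts. Theorem 7.1 of [10] says that the lower limit of the KKT residual is zero. Theorem 8.2 says that, under further conditions on the steps, a bounded sequence of iterates has a limit point at which the reduced Hessian is positive semi–definite on the subspace of the free controls.

This subspace condition ignores the degenerate bounds, that is, the active bounds with zero multiplier. For instance, it holds at the maximizer of $-u^2$ on $u\ge0$. The full necessary condition asks for nonnegative curvature on the critical cone, and it is hard to verify in general [19]. Under the standing assumptions of [10], restated in Section 3.2, we prove the following.

1. For the unchanged algorithms, the KKT residual tends to zero along the whole sequence (Theorem 5.1). No bound on the penalty parameter is needed.
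2. Theorem 8.2 of [10] is false at degenerate points (Example 6.1).
3. With a new decrease condition, exact Hessians, adjoint multipliers, and Newton–type quasi–normal steps, every limit point in the domain of the assumptions satisfies the second–order conditions on the critical cone (Theorem 6.1). With Lipschitz second derivatives, an approximate version takes $O(\epsilon^{-3}\log(2/\epsilon))$ iterations (Theorem 6.2).
4. In the latter setting, the work is polynomial in $1/\epsilon$ if the number $r$ of negative eigenvalues of the reduced Hessian at nearly stationary iterates is bounded (Corollary 7.1). The exponent is linear in $r$, and it cannot be $o(r)$ unless the Exponential Time Hypothesis fails (Theorem 9.1).

The parameter $r$ suits control problems. If the reduced Hessian is $\gamma I+K$, as with a Tikhonov term, then $r\le\|K\|_F^2/\gamma^2$, whatever the number of degenerate bounds.

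The lower–limit form of the first–order theorem goes back to [9] and persists in the inexact extensions [14], [15]. Full limits are known for composite–step methods with nonsmooth merit functions; see [3] and [8, Ch. 15].

Earlier second–order results fall into two groups. Methods with tractable iterations control the curvature on a subspace, or after a scaling that degenerates at the bounds. See [21], [24] for bounds and [13] for bounds with nonlinear equalities. Such guarantees give the cone condition under strict complementarity [17], but barrier methods can miss it otherwise [12]. With equalities alone the distinction does not arise, and we refer to [11] for recent bounds.

The second group obtains guarantees of cone type, for convex feasible sets [5], [18], [20] and for nonlinear constraints [4]. These methods rely on global or constant–factor solutions of nonconvex subproblems. For polyhedra, the cost of the exact solutions used in [20] grows exponentially with the number of constraints. To our knowledge, Corollary 7.1 is the first work bound of cone type for (1.1) that avoids exponential dependence on the number of degenerate bounds. Our second–order measure is adapted from [5], and the idea of placing a grid on the concave directions is due to Vavasis [23].

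Sections 2 and 3 state the optimality conditions and the algorithms, and Section 4 collects the basic estimates. Sections 5 and 6 contain the global theory. Section 7 computes the steps, Section 8 treats the local behavior, and Section 9 proves the lower bound.

We write $x=(y,u)$ and let $J$ be the Jacobian of $C$. A subscript $k$ denotes evaluation at $x_k$, and $c_k=\|C_k\|$. Norms are Euclidean or the induced operator norms. We write $A\lesssim B$ if $A\le\kappa B$, where $\kappa$ depends only on the constants in the assumptions and in the algorithm, and not on $k$ or on any tolerance. References to [10] are to the December 1996 revision of the report; we have not compared it with the journal version.

## 2. Optimality conditions

Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$, and define

$$W(x)=\begin{pmatrix}-C_y^{-1}C_u\\ I_p\end{pmatrix},\qquad \lambda(x)=-C_y^{-T}\nabla_yf,\qquad H(x)=\nabla^2_{xx}\ell(x,\lambda(x)),$$

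$$g(x)=W^T\nabla f,\qquad \widehat H(x)=W^TH(x)W .$$

Then $JW=0$. At feasible points, $g$ and $\widehat H$ are the gradient and the Hessian of the reduced objective $u\mapsto f(y(u),u)$; see [10, §2].

For $u\in\mathcal B$ and $z\in\mathbb R^p$, let $D(u,z)$ be the diagonal matrix with entries $(u_i-a_i)^{1/2}$ if $z_i\ge0$ and $(b_i-u_i)^{1/2}$ if $z_i<0$. The entry is $1$ if the bound involved is infinite. A point with $u\in\mathcal B$ satisfies the first–order KKT conditions if and only if

$$\pi(x):=\|D(u,g(x))g(x)\|+\|C(x)\|$$

vanishes [10, Prop. 3.1]. Each component of $D(u,z)z$ is continuous and piecewise linear in $z_i$. Hence, for $u,u'$ in a bounded subset of $\mathcal B$,

$$\|D(u,z)z-D(u',z')z'\|\lesssim\|z-z'\|+\|z'\|\,\|u-u'\|^{1/2}.\tag{2.1}$$

In particular, $\pi$ is continuous.

**Definition 2.1.** A first–order KKT point $x$ satisfies the *second–order conditions on the critical cone* if $v^T\widehat H(x)v\ge0$ for all $v$ in

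$$\mathcal K(x)=\{v:\ g(x)^Tv=0,\ \ v_i\ge0\text{ if }u_i=a_i,\ \ v_i\le0\text{ if }u_i=b_i\}.$$

Every local minimizer satisfies these conditions. The conditions in [10] test only the vectors $v$ that vanish at all active bounds.

For an approximate version, let $s^{\mathsf N}(x)=(-C_y^{-1}C,\,0)$ be the Newton step for the state equation. Let $\tilde g=W^T(\nabla f+Hs^{\mathsf N})$ be the reduced gradient of the SQP subproblem, which equals $g$ at feasible points. Set

$$\phi(x,t)=\max\left\{-\tilde g(x)^Tv-\tfrac12v^T\widehat H(x)v:\ u+v\in\mathcal B,\ \|v\|\le t\right\}.$$

Suppose that $\phi(x,\epsilon)\le\kappa\epsilon^3$ with $\epsilon\le1$. The choice $v=\epsilon d$ then gives

$$d^T\widehat H(x)d\ge-2\kappa\epsilon\quad\text{whenever } u+d\in\mathcal B,\ \|d\|\le1,\ \tilde g(x)^Td\le0 .$$

This is the type of criterion used in [18], [20].

## 3. Trust–region interior–point SQP algorithms

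### 3.1. Outline of the algorithms

Given a multiplier estimate $\lambda_k$ and a symmetric matrix $H_k$, let

$$q_k(s)=\ell(x_k,\lambda_k)+\nabla_x\ell(x_k,\lambda_k)^Ts+\tfrac12s^TH_ks .$$

A trial step has the form $s_k=s_k^{\mathsf n}+W_k(s_k)_u$, where the quasi–normal component $s_k^{\mathsf n}$ has zero $u$ part. Put $\bar g_k=W_k^T(\nabla f_k+H_ks_k^{\mathsf n})$ and $\widehat H_k=W_k^TH_kW_k$. The tangential decrease is

$$T_k(v)=q_k(s_k^{\mathsf n})-q_k(s_k^{\mathsf n}+W_kv)=-\bar g_k^Tv-\tfrac12v^T\widehat H_kv .$$

With a multiplier increment $\Delta\lambda_k$, we abbreviate

$$T_k=T_k((s_k)_u),\qquad V_k=c_k^2-\|J_ks_k+C_k\|^2,$$

$$N_k=q_k(0)-q_k(s_k^{\mathsf n})-\Delta\lambda_k^T(J_ks_k+C_k).$$

The merit function is $L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. Its actual and predicted decreases are

$$ared_k=L(x_k,\lambda_k;\rho_k)-L(x_k+s_k,\lambda_k+\Delta\lambda_k;\rho_k),\qquad pred_k=T_k+N_k+\rho_kV_k .$$

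**Algorithm 3.1.**

**1.** Choose $x_0$ with $a<u_0<b$, and $\lambda_0$. Choose $\eta,\alpha_1\in(0,1)$, $\alpha_0>0$, $\bar\rho>0$, $\rho_{-1}\ge1$, and $0<\delta_{min}\le\delta_0\le\delta_{max}$.

**2.** For $k=0,1,2,\dots$ do

- **2.1** Compute $s_k$ with $a<u_k+(s_k)_u<b$, and compute $\Delta\lambda_k$.
- **2.2** If $T_k+N_k+\frac12\rho_{k-1}V_k\ge0$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=\bar\rho-2(T_k+N_k)/V_k$.
- **2.3** If $ared_k\ge\eta\,pred_k$, accept the step. Set $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_k+\Delta\lambda_k$, and choose $\delta_{k+1}\in[\delta_{min},\delta_{max}]$.
- **2.4** Otherwise reject the step. Keep $x_k$ and $\lambda_k$, and choose $\delta_{k+1}\in[\alpha_0\|s_k\|,\alpha_1\delta_k]$.

By [10, Lem. 6.1], this contains both the coupled and the decoupled version of [10, Alg. 5.1]. The requirement on $\delta_0$ can always be met by adjusting $\delta_{min}$ and $\delta_{max}$.

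Let $\mathcal S$ be the set of accepted iterations. We cut the sequence of iterations after each element of $\mathcal S$ and call the pieces *blocks*. Within a block the iterate is constant. The radius starts at $\delta_{min}$ or above and shrinks at least geometrically.

### 3.2. Assumptions

The following assumptions hold throughout. They are A.1–A.6 of [10], with the segments needed for Taylor expansions made explicit.

**A.1** The functions $f$ and $C$ are twice continuously differentiable on an open set $\Omega$ that contains all segments $[x_k,x_k+s_k]$.

**A.2** On $\Omega$, the matrix $C_y$ is invertible, and $C_y^{-1}$, $f$, $C$, and the first and second derivatives of $f$ and $C$ are bounded.

**A.3** The sequences $\{H_k\}$, $\{\lambda_k\}$, $\{\Delta\lambda_k\}$, and $\{u_k\}$ are bounded.

It follows that $\lambda(\cdot)$ and $g(\cdot)$ have bounded derivatives on $\Omega$. We use three conditions on the steps. Let $\chi_k=\|D(u_k,\bar g_k)\bar g_k\|$ and

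$$\phi_k(t)=\max\{T_k(v):\ u_k+v\in\mathcal B,\ \|v\|\le t\}.$$

**S.1** There are $\kappa_1,\kappa_2>0$ such that $\|s_k\|\le\kappa_1\delta_k$, $\|s_k^{\mathsf n}\|\le\kappa_1c_k$, and

$$V_k\ge\kappa_2c_k\min\{c_k,\delta_k\},\qquad T_k\ge\kappa_2\chi_k\min\{\chi_k,\delta_k\}.$$

**S.2** The multipliers are $\lambda_k=\lambda(x_k)$ and $\lambda_k+\Delta\lambda_k=\lambda(x_k+s_k)$, and $H_k=H(x_k)$. Moreover, $\delta_k\|J_ks_k+C_k\|\le\kappa_3c_k^2$ for some $\kappa_3>0$.

**S.3** There are $\beta,\bar\pi>0$ and tolerances $\epsilon_k>0$ with the following property. If $\pi_k\le\bar\pi$, then for every $t\in[\min\{\epsilon_k,\delta_k\},\delta_k]$,

$$\phi_k(t)\ge\epsilon_kt^2\quad\Longrightarrow\quad T_k\ge\beta\phi_k(t).$$

Condition C.1 of [10] implies S.1, by (5.4), (6.1), and Lemmas 6.1 and 6.2 there. We take $\alpha_0\le\alpha_1/\kappa_1$, so that Step 2.4 is always possible.

The quasi–normal component implemented in [10] is $s^{\mathsf N}(x_k)$, scaled back to the trust region if necessary. It meets its part of S.1 [10, Lem. 9.2]. It also satisfies the inequality in S.2, since $J_ks_k+C_k=0$ unless $\delta_k<\|s^{\mathsf N}(x_k)\|\lesssim c_k$.

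Condition S.3 replaces the optimal decrease condition C.2 of [10]. Section 7 shows how to enforce it.

## 4. Intermediate results

**Lemma 4.1.** *Under S.1, we have $\rho_k\ge\rho_{k-1}$, $pred_k\ge\frac12\rho_kV_k$, $|N_k|\lesssim c_k$, and $|\chi_k+c_k-\pi_k|\lesssim c_k$. Moreover,*

$$|ared_k-pred_k|\lesssim\|s_k\|^2+\rho_k\left(c_k\|s_k\|^2+\|s_k\|^4\right)\lesssim\rho_k\|s_k\|^2.\tag{4.1}$$

*Proof.* If $c_k=0$, then $V_k=N_k=0$ and $T_k\ge0$, so $\rho_k=\rho_{k-1}$. If $c_k>0$, then $V_k>0$. Thus Step 2.2 is well defined, and it gives the first two claims.

The bound on $N_k$ follows from $\|s_k^{\mathsf n}\|\lesssim c_k$ and $\|J_ks_k+C_k\|\le c_k$. The bound on $\chi_k$ follows from (2.1) and $\|\bar g_k-g_k\|\lesssim c_k$.

Let $e_k=C(x_k+s_k)-C_k-J_ks_k$, so that $\|e_k\|\lesssim\|s_k\|^2$. Then

$$\begin{aligned}ared_k-pred_k={}&q_k(s_k)-\ell(x_k+s_k,\lambda_k)-\Delta\lambda_k^Te_k\\&-\rho_k\left(2(J_ks_k+C_k)^Te_k+\|e_k\|^2\right).\end{aligned}\tag{4.2}$$

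This gives (4.1), because $\rho_k\ge1$ and $c_k$, $\|s_k\|$ are bounded. ∎

We will often use that a rejected step satisfies

$$(1-\eta)\,pred_k<|ared_k-pred_k|,\qquad s_k\ne0,\qquad\delta_{k+1}\ge\alpha_0\|s_k\|.\tag{4.3}$$

The next lemma shows that the increases of the penalty parameter have a bounded total effect on the merit function, even if there are infinitely many of them.

**Lemma 4.2.** *Under S.1, we have $\delta_k\gtrsim c_k$ and $V_k\gtrsim c_k^2$. If $\rho_k>\rho_{k-1}$, then $\rho_kc_k\lesssim1$. Furthermore,*

$$\sum_{k\in\mathcal S}pred_k\lesssim1\qquad\text{and}\qquad\sup_k\rho_kc_k^2\lesssim1.\tag{4.4}$$

*Proof.* At the start of a block, $\delta_k\ge\delta_{min}\gtrsim c_k$. If $s_k$ is rejected, then S.1, Lemma 4.1, and (4.3) give

$$\rho_kc_k\min\{c_k,\|s_k\|\}\lesssim pred_k\lesssim\rho_k\|s_k\|^2 .$$

Hence $c_{k+1}=c_k\lesssim\|s_k\|\lesssim\delta_{k+1}$. This proves $\delta_k\gtrsim c_k$, and therefore $V_k\gtrsim c_k^2$.

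If the penalty parameter increases, then $\rho_k\le\bar\rho+2|N_k|/V_k\lesssim1/c_k$. Consequently, for every $k$,

$$(\rho_k-\rho_{k-1})c_k^2\lesssim\frac{\rho_k-\rho_{k-1}}{\rho_k^2}\le\frac1{\rho_{k-1}}-\frac1{\rho_k}.$$

The right–hand sides sum to at most $1$. Therefore

$$L(x_k,\lambda_k;\rho_k)+\eta\sum_{j\in\mathcal S,\ j<k}pred_j\le L(x_0,\lambda_0;\rho_{-1})+\sum_{j\le k}(\rho_j-\rho_{j-1})c_j^2\lesssim1 .$$

Since $\ell(x_k,\lambda_k)$ is bounded, (4.4) follows. ∎

**Lemma 4.3.** *Under S.1 and S.2,*

$$\rho_k\lesssim1,\qquad\delta_k\gtrsim\pi_k,\qquad pred_k\gtrsim T_k+c_k^2\gtrsim\pi_k^2,\qquad\|\bar g_k-\tilde g(x_k)\|\lesssim c_k^2/\delta_k .$$

*If $\zeta_k$ denotes the maximum of $\|\nabla^2_{xx}\ell(x,\lambda_k)-H_k\|$ over $x\in[x_k,x_k+s_k]$, then*

$$|ared_k-pred_k|\lesssim(\zeta_k+c_k+\|s_k\|)\,\|s_k\|^2.\tag{4.5}$$

*Proof.* By S.2, $\nabla_y\ell(x_k,\lambda_k)=0$, so $|q_k(0)-q_k(s_k^{\mathsf n})|\lesssim c_k^2$. Also $\|\Delta\lambda_k\|\lesssim\|s_k\|\lesssim\delta_k$. Hence $|N_k|\lesssim c_k^2$. Since $V_k\gtrsim c_k^2$, every increase gives $\rho_k\lesssim1$. We also get $c_k^2\lesssim pred_k$ and $T_k\le pred_k+|N_k|\lesssim pred_k$.

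By Lemma 4.1, $\pi_k\lesssim\max\{\chi_k,c_k\}$, and so

$$T_k+c_k^2\gtrsim\pi_k\min\{\pi_k,\delta_k\}.$$

At a rejected step, (4.1) and (4.3) now give $\pi_k\min\{\pi_k,\|s_k\|\}\lesssim\|s_k\|^2$, so $\pi_{k+1}\lesssim\delta_{k+1}$. At the start of a block, $\delta_k\gtrsim\pi_k$ because $\pi_k$ is bounded. This proves the claims on $\delta_k$ and $pred_k$.

Next, $\|s_k^{\mathsf n}-s^{\mathsf N}(x_k)\|\lesssim\|J_ks_k+C_k\|\lesssim c_k^2/\delta_k$, which gives the bound on $\bar g_k$. Finally, (4.5) follows from (4.2), $\rho_k\lesssim1$, and $\|\Delta\lambda_k\|\lesssim\|s_k\|$. ∎

## 5. Global convergence to first–order KKT points

The difficulty in this section is that $N_k$ may cancel $T_k$ while $\rho_k$ is arbitrarily large. We show that rejections cannot drive the radius down to the size at which this cancellation occurs.

**Lemma 5.1.** *Assume S.1. For each $\epsilon>0$ there are $\bar c,\mu>0$ such that $\pi_k\ge\epsilon$ and $c_k\le\bar c$ imply $T_k+N_k\ge\mu\delta_k$.*

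*Proof.* Consider a block with $\pi_k\ge\epsilon$ and $c_k\le\bar c$. If $\bar c$ is small, Lemma 4.1 gives $\chi_k\ge\epsilon/2$ throughout the block. Then $T_k\ge2\mu\delta_k$, where

$$\mu=\frac{\kappa_2\epsilon}4\min\left\{1,\frac\epsilon{2\delta_{max}}\right\}.$$

Choose $M$, depending on $\epsilon$ but not on $\bar c$, so that $|N_k|\le\mu Mc_k$. It suffices to prove that $\delta_k\ge Mc_k$ throughout the block. This holds at its start if $\bar c\le\delta_{min}/M$.

Suppose that $\delta_k\ge Mc_k$ and that $s_k$ is rejected. Then $pred_k\ge\mu\delta_k+\rho_kV_k$, and (4.1), (4.3) give

$$\mu\|s_k\|+\rho_kc_k^2\lesssim\|s_k\|^2+\rho_kc_k\|s_k\|^2+\rho_k\|s_k\|^4 .$$

For every $\theta>0$ we have $c_k\|s_k\|^2\le\theta c_k^2+\|s_k\|^4/(4\theta)$. We take $\theta$ small enough to absorb the $c_k^2$ term on the left, and divide by $\|s_k\|$. This yields

$$\mu\lesssim\|s_k\|+\rho_k\|s_k\|^3 .$$

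If $\delta_{k+1}<Mc_k$, then $\|s_k\|<Mc_k/\alpha_0$, and (4.4) gives

$$\mu\lesssim Mc_k+M^3\rho_kc_k^3\lesssim(M+M^3)\,\bar c .$$

This is impossible if $\bar c$ is small enough, which completes the induction. ∎

**Theorem 5.1.** *Under S.1, the iterates of Algorithm 3.1 satisfy*

$$\lim_k\left(\|D(u_k,g_k)g_k\|+\|C_k\|\right)=0 .$$

*In particular, every limit point in $\Omega$ satisfies the first–order KKT conditions.*

*Proof.* Fix $\epsilon>0$ and take $\bar c$ from Lemma 5.1. If $c_k>\bar c$, then $pred_k\gtrsim\bar c^2$ by Lemmas 4.1 and 4.2. Together with Lemma 5.1, this gives $\mu'>0$ such that

$$\pi_k\ge\epsilon\quad\Longrightarrow\quad pred_k\ge\mu'\delta_k.\tag{5.1}$$

(i) Suppose that $\pi_k\ge\epsilon$ for all large $k$. By Lemma 5.1, the penalty parameter can then increase only when $c_k>\bar c$. By Lemma 4.2, it stays bounded. From (5.1), (4.1), and (4.3), the lengths of the rejected steps are bounded away from zero, and so are the radii. Hence $\mathcal S$ is infinite, and (5.1) contradicts (4.4). Thus $\pi_k<\epsilon$ infinitely often.

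(ii) We finish with the classical argument of [8, Thm. 6.4.6]. Suppose that $\pi_k\ge2\epsilon$ for infinitely many $k$. For each such $k$, let $l>k$ be the first index with $\pi_l<\epsilon$. By (5.1),

$$\sum_{j\in\mathcal S,\ k\le j<l}\|s_j\|\le\frac{\kappa_1}{\mu'}\sum_{j\in\mathcal S,\ j\ge k}pred_j\longrightarrow0\qquad(k\to\infty).$$

The functions $g$ and $C$ have bounded derivatives along the polygon from $x_k$ to $x_l$. By (2.1), $\pi_k-\pi_l\to0$. This contradicts $\pi_k-\pi_l>\epsilon$. ∎

## 6. Global convergence to second–order KKT points

### 6.1. A counterexample

We first recall the decrease conditions of [10] in the decoupled case. They refer to the function

$$T_k(v)-\tfrac12v^TE_k\bar D_k^{-2}v,\tag{6.1}$$

where $E_k=\operatorname{diag}(|g_k|)$ and $\bar D_k=D(u_k,\bar g_k)$. The step must achieve a fixed fraction of the value of (6.1) at the Cauchy step, and a fixed fraction of its value at $\tau_ko_k$. Here $o_k$ maximizes (6.1) subject to $\|\bar D_k^{-1}v\|\le\delta_k$. The factor $\tau_k$ cuts $o_k$ back to a fraction $\sigma_k$ of the way to the boundary of $\mathcal B$.

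**Example 6.1.** Let $C(y,u)=y\in\mathbb R$ and

$$f=u_1^2-u_2^2+u_2u_3-u_3^2=\tfrac12u^TAu,$$

with the single bound $u_3\ge0$. Take $\delta_k=1$, $\sigma_k=\frac12$, exact Hessians, and adjoint multipliers, which are zero. Consider

$$y_k=0,\qquad u_k=t_k(4,3,2)^T,\qquad t_k=2^{-k}t_0,$$

with $t_0>0$ small. Then $g_k=t_k(8,-4,-1)^T$, so $\bar D_k=I$ and $E_k=O(t_k)$. We compare three values of (6.1).

- The step $(s_k)_u=-u_k/2$ respects the fraction $\sigma_k$ and has value $\frac{27}4t_k^2+O(t_k^3)$.
- Since $\|g_k\|^2=81t_k^2$ and $g_k^TAg_k=102t_k^2$, the Cauchy step has value at most $\frac{81^2}{204}t_k^2<33t_k^2$.
- The least eigenvalue of $A$ is $-3$. It is simple, with eigenvector $z=(0,1,-1)^T/\sqrt2$. As $t_k\to0$, the vectors $o_k$ can accumulate only at $\pm z$. Comparing $o_k$ with $-o_k$ shows that $g_k^To_k\le0$, and $g_k^Tz<0$. Hence $o_k\to z$. Therefore $\tau_ko_k=t_k(0,1,-1)^T+o(t_k)$, which has value $6t_k^2+o(t_k^2)$.

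For small $t_0$, the steps thus achieve one fifth of the Cauchy decrease and all of the damped optimal decrease. They are accepted because $ared_k=pred_k$. All hypotheses of [10, Thm. 8.2] hold, with $\Omega$ a ball.

The only limit point is $x_*=0$. There $u_2$ is free and $\partial^2f/\partial u_2^2=-2$, so even the subspace condition fails. In the proof in [10], inequality (8.12) does not hold for the degenerate index $i=3$. The example says nothing against the nondegenerate case.

### 6.2. Limit points

**Theorem 6.1.** *Assume S.1–S.3 with $\epsilon_k\to0$. Then every limit point $x_*\in\Omega$ of the iterates of Algorithm 3.1 satisfies the first–order KKT conditions and the second–order conditions on the critical cone.*

*Proof.* The first claim is Theorem 5.1. Suppose that a unit vector $v\in\mathcal K(x_*)$ has $v^T\widehat H(x_*)v=-4\mu<0$. Choose $t_0\in(0,\delta_{max}]$ such that $u_*+tv\in\mathcal B$ for $0\le t\le t_0$.

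(i) Suppose that $\mathcal S$ is finite. Then $\delta_k\to0$, and for large $k$ we have $x_k=x_*$, $c_k=0$, and $\bar g_k=g(x_*)$. Hence, for large $k$,

$$\phi_k(\delta_k)\ge T_k(\delta_kv)=2\mu\delta_k^2\ge\epsilon_k\delta_k^2 .$$

By S.3 and Lemma 4.3, $pred_k\gtrsim\mu\delta_k^2$. By (4.5), $|ared_k-pred_k|=o(\delta_k^2)$. The step is eventually accepted, which is a contradiction.

(ii) Suppose that $\mathcal S$ is infinite. Let $\hat t\in(0,t_0]$ be a number to be fixed below. For $t\in[\hat t,t_0]$, consider

$$v_k(t)=u_*-u_k+\tfrac t2v .$$

If $\|u_k-u_*\|\le\hat t/2$, this vector is admissible in the definition of $\phi_k(t)$. As $x_k$ approaches $x_*$, $\bar g_k$ approaches $g(x_*)$ and $\widehat H_k$ approaches $\widehat H(x_*)$. So $T_k(v_k(t))$ approaches $\mu t^2/2$, uniformly in $t$.

Consequently, if $k$ is large enough and $x_k$ is close enough to $x_*$, both depending on $\hat t$, then

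$$\pi_k\le\bar\pi,\qquad\epsilon_k\le\min\{\hat t,\mu/4\},\qquad\phi_k(t)\ge\mu t^2/4\quad\text{for }t\in[\hat t,t_0].$$

If in addition $\delta_k\ge\hat t$, we apply S.3 with $t=\min\{\delta_k,t_0\}\ge t_0\delta_k/\delta_{max}$. By Lemma 4.3,

$$pred_k\ge\mu_1\delta_k^2,\tag{6.2}$$

where $\mu_1>0$ does not depend on $\hat t$.

By (4.5) and the continuity of the second derivatives, there is $\hat s>0$, also independent of $\hat t$, such that

$$|ared_k-pred_k|\le(1-\eta)\mu_1\delta_k^2$$

whenever $\|s_k\|\le\hat s$ and $x_k$ is close enough to $x_*$. Now fix $\hat t=\min\{\delta_{min},t_0,\alpha_0\hat s\}$.

Consider a late block whose iterate is close enough to $x_*$. It starts with a radius of at least $\hat t$. If $\delta_k\ge\hat t$ and $s_k$ is rejected, then (6.2) forces $\|s_k\|>\hat s$, so $\delta_{k+1}\ge\hat t$. The block therefore ends with an accepted step for which $pred_k\ge\mu_1\hat t^2$. There are infinitely many such blocks, contrary to (4.4). ∎

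### 6.3. A bound on the number of iterations

**Theorem 6.2.** *Let the second derivatives of $f$ and $C$ be Lipschitz continuous on $\Omega$. Assume S.1–S.3 with $\epsilon_k=\epsilon\le\min\{1,\delta_{min}\}$ and $\bar\pi\ge\epsilon^{3/2}$. Then one of the first $O(\epsilon^{-3}\log(2/\epsilon))$ iterates satisfies*

$$\pi(x_k)\le\epsilon^{3/2}\qquad\text{and}\qquad\phi(x_k,\epsilon)\le\kappa_*\epsilon^3.\tag{6.3}$$

*The constant $\kappa_*$ and the implied constant depend only on the constants in the assumptions and in the algorithm, and not on $\epsilon$ or $\bar\pi$.*

*Proof.* Consider a block whose iterate violates (6.3). We claim that $\delta_k\gtrsim\epsilon^{3/2}$ and $pred_k\gtrsim\epsilon^3$ throughout the block. If $\pi_k>\epsilon^{3/2}$, this is Lemma 4.3.

Otherwise $c_k\le\pi_k\le\epsilon^{3/2}$ and $\phi(x_k,\epsilon)>\kappa_*\epsilon^3$. Suppose that $\delta_k\ge\epsilon$, as is the case at the start of the block. Lemma 4.3 gives $\|\bar g_k-\tilde g(x_k)\|\lesssim\epsilon^2$, so $|\phi_k(\epsilon)-\phi(x_k,\epsilon)|\lesssim\epsilon^3$. For $\kappa_*$ large enough,

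$$\phi_k(\epsilon)\ge\tfrac12\kappa_*\epsilon^3\ge\epsilon^3 .$$

Then S.3 and Lemma 4.3 give $pred_k\gtrsim\kappa_*\epsilon^3$. If $s_k$ is rejected, (4.3) and (4.5) with $\zeta_k\lesssim\|s_k\|$ yield

$$\kappa_*\epsilon^3\lesssim\epsilon\|s_k\|^2+\|s_k\|^3 .$$

For $\kappa_*$ large enough, this forces $\|s_k\|\ge\epsilon/\alpha_0$, so $\delta_{k+1}\ge\epsilon$. The claim follows by induction.

Each such block therefore has $O(\log(2/\epsilon))$ iterations and ends with an accepted step for which $pred_k\gtrsim\epsilon^3$. By (4.4), there are $O(\epsilon^{-3})$ such blocks. ∎

## 7. Computation of the tangential component

We start from a *regular step*, meaning any step that satisfies S.1, S.2, and the strict bounds. One example is the scaled Newton quasi–normal component combined with the Cauchy or conjugate–gradient step of [10]. If $\pi_k>\bar\pi$, the regular step is used. Otherwise we keep its quasi–normal component and proceed as follows.

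**Algorithm 7.1.**

**1.** Set $\hat\epsilon=\epsilon_k/16$, $\nu=\max\{\|\widehat H_k\|,2\hat\epsilon\}$, and $\theta=1-\hat\epsilon/\nu$. Let $-\nu_1,\dots,-\nu_{r_k}$ be the eigenvalues of $\widehat H_k$ that are smaller than $-\hat\epsilon$, with orthonormal eigenvectors $z_i$. Let $R$ be the matrix with rows $\sqrt{\nu_i}\,z_i^T$.

**2.** For each radius $t=2^{-j}\delta_k\ge\min\{\epsilon_k,\delta_k\}$, $j=0,1,\dots$, do

- **2.1** Let $\mathcal E_t=\{Rv:\|v\|\le t\}$. Let $\Gamma_t$ be the set of points of the lattice $2t\sqrt{\hat\epsilon/r_k}\;\mathbb Z^{r_k}$ that lie in $2\mathcal E_t$. If $r_k=0$, then $\Gamma_t$ is a single point and the term with $R$ below is absent.
- **2.2** For each $w\in\Gamma_t$, find a feasible $v$ whose value is within $\hat\epsilon t^2/2$ of the minimum in

$$\begin{array}{ll}\text{minimize}& m_w(v)=-T_k(v)+\frac{\hat\epsilon}2\|v\|^2+\frac12\|Rv-w\|^2\\[2pt] \text{subject to}& u_k+v\in\mathcal B,\quad\|v\|\le t.\end{array}\tag{7.1}$$

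- **2.3** Retain the candidate $\theta v$ if $T_k(\theta v)\ge\hat\epsilon t^2$.

**3.** Among the retained candidates and the $u$ part of the regular step, let $(s_k)_u$ be one with the largest value of $T_k(\cdot)$.

**Lemma 7.1.** *The problems (7.1) are convex. The resulting step respects the strict bounds and satisfies S.1–S.3 with $\beta=\frac14$. Moreover,*

$$|\Gamma_t|\le\prod_{i=1}^{r_k}\left(\frac{39\,\nu_i}{\hat\epsilon}\right)^{1/2}\le\det\left(I+\frac{39}{\hat\epsilon}\widehat H_k^-\right)^{1/2},\tag{7.2}$$

*where $\widehat H_k^-\succeq0$ is the negative part of $\widehat H_k$.*

*Proof.* The Hessian of $m_w$ is $\widehat H_k+\hat\epsilon I+R^TR$. Its eigenvalues lie in $[0,\nu+\hat\epsilon]$, so $m_w$ is convex.

Since $\frac12\le\theta<1$, every candidate keeps the control strictly inside $\mathcal B$. Candidates have norm at most $\delta_k$, and Step 3 cannot lower $T_k$. Hence S.1 is preserved, with $\kappa_1$ enlarged by a fixed amount. Condition S.2 is preserved because $J_kW_k=0$.

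To prove S.3, let $t$ be as in that condition, with $\phi_k(t)\ge\epsilon_kt^2$. One of the radii in Step 2, say $t'$, lies in $[t,2t)$. Let $v^*$ attain $\phi_k(t')$, and let $w$ be a lattice point nearest to $Rv^*$. Then $\|Rv^*-w\|\le t'\sqrt{\hat\epsilon}$. The semi–axes of $\mathcal E_{t'}$ are $t'\sqrt{\nu_i}>t'\sqrt{\hat\epsilon}$, so $w\in2\mathcal E_{t'}$ and hence $w\in\Gamma_{t'}$. The vector $v$ computed for this $w$ satisfies

$$-T_k(v)\le m_w(v)\le m_w(v^*)+\tfrac12\hat\epsilon t'^2\le-\phi_k(t')+\tfrac32\hat\epsilon t'^2 .$$

Using $(1-\theta)\nu=\hat\epsilon$, we obtain

$$\begin{aligned}T_k(\theta v)&=\theta\left(T_k(v)+\tfrac{1-\theta}2v^T\widehat H_kv\right)\ge\theta\left(\phi_k(t')-2\hat\epsilon t'^2\right)\\&\ge\theta\left(\phi_k(t)-\tfrac12\epsilon_kt^2\right)\ge\tfrac14\phi_k(t).\end{aligned}$$

The last quantity is at least $\epsilon_kt^2/4\ge\hat\epsilon t'^2$. So the candidate is retained, and S.3 holds.

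For (7.2), assume $r_k\ge1$. The lattice cubes centered at the points of $\Gamma_t$ have disjoint interiors and circumradius $t\sqrt{\hat\epsilon}$, so they lie in $3\mathcal E_t$. The unit ball of $\mathbb R^{r_k}$ has volume at most $(2\pi e/r_k)^{r_k/2}$. Comparing volumes gives

$$|\Gamma_t|\le\prod_i\left(\frac{9\pi e}2\cdot\frac{\nu_i}{\hat\epsilon}\right)^{1/2},$$

and the number $9\pi e/2$ is less than $39$. ∎

We solve (7.1) by the accelerated projected gradient method, started at $0$. For a convex function with $\Lambda$–Lipschitz gradient, $j$ steps give an error of at most $2\Lambda\|v_{opt}\|^2/(j+1)^2$, where $v_{opt}$ is a minimizer [2, Thm. 4.4]. Here $\Lambda=\nu+\hat\epsilon$ and $\|v_{opt}\|\le t$, so $\lceil2\sqrt{1+\nu/\hat\epsilon}\,\rceil$ steps suffice.

Each step needs one product with $\widehat H_k$, which takes one linearized state solve and one adjoint solve. It also needs products with $R$ and $R^T$, and one projection. The projection of $z$ onto the feasible set of (7.1) is the projection of $\tau z$ onto the box, with the largest $\tau\le1$ that gives norm at most $t$. This $\tau$ can be found by sorting.

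**Corollary 7.1.** *In the setting of Theorem 6.2, take $\bar\pi=\epsilon^{3/2}$ and use Algorithm 7.1. Suppose that $\widehat H(x_k)$ has at most $r$ negative eigenvalues whenever $\pi_k\le\epsilon^{3/2}$. Then an iterate satisfying (6.3) is reached after $O(\epsilon^{-3}\log(2/\epsilon))$ regular steps and spectral decompositions, and*

$$O\left(\epsilon^{-(r+7)/2}\log^2(2/\epsilon)\right)$$

*accelerated projected gradient steps. The constants depend on $r$ and on the constants in Theorem 6.2, but not otherwise on the dimension or on the number of bounds.*

*Proof.* Each iteration uses $O(\log(2/\epsilon))$ radii. By (7.2), each radius needs $O(\epsilon^{-r/2})$ convex problems, and each problem takes $O(\epsilon^{-1/2})$ steps. Multiply these counts by the bound of Theorem 6.2. ∎

**Remark 7.1.** By (7.2), we also have $|\Gamma_t|\le\exp(312\operatorname{tr}\widehat H_k^-/\epsilon_k)$. A bound on this trace therefore gives a count independent of the dimension even when $r$ is not bounded. In Theorem 6.1, the tolerances may tend to zero as slowly as desired.

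## 8. Local rate of convergence

We now show that Algorithm 7.1 does not disturb the local theory of [10]. The choice $\epsilon_k=\pi_k^{1/2}+1/(k+1)$ is admissible both below and in Theorem 6.1, because $\pi_k\to0$ by Theorem 5.1.

**Proposition 8.1.** *Let the steps be computed as in Section 7, with $\pi_k^{1/2}\le\epsilon_k\to0$. Suppose that $x_k\to x_*\in\Omega$, that $g_i(x_*)\ne0$ at every active bound, and that $\widehat H(x_*)$ is positive definite on the subspace of the free controls. Then $\delta_k$ is bounded away from zero, and every accepted step with $k$ large is the regular step.*

*Proof.* In this proof the constants may depend on $x_*$. Let $\mathcal A$ and $\mathcal F$ be the active and free indices at $x_*$, and put $d_i=D(u_k,\bar g_k)_{ii}^2$. There is $\gamma>0$ such that the following hold for large $k$:

- For $i\in\mathcal A$, we have $|(\bar g_k)_i|\ge\gamma$, and $d_i$ is the distance to the bound active at $x_*$.
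- For $i\in\mathcal F$, we have $d_i\ge\gamma$.
- The $\mathcal F$ block of $\widehat H_k$ is at least $\gamma I$.

Let $u_k+v\in\mathcal B$. For $i\in\mathcal A$, considering the two signs of $v_i$ gives

$$-(\bar g_k)_iv_i\le2|(\bar g_k)_i|\,d_i-\gamma|v_i| .$$

Both $\sum_{i\in\mathcal A}|(\bar g_k)_i|d_i$ and $\|(\bar g_k)_{\mathcal F}\|^2$ are at most $\chi_k^2/\gamma$. Choose $t_0\in(0,1]$ with $3t_0\sup_k\|\widehat H_k\|\le\gamma$. For $\|v\|\le t_0$, we get

$$T_k(v)\le\frac{2\chi_k^2}\gamma-\frac\gamma2\|v_{\mathcal A}\|+\|(\bar g_k)_{\mathcal F}\|\,\|v_{\mathcal F}\|-\frac\gamma2\|v_{\mathcal F}\|^2\le\kappa\pi_k^2-\frac\gamma4\|v\|^2\tag{8.1}$$

with a constant $\kappa$.

Since $T_k\ge0$, a trial step with $\|(s_k)_u\|\le t_0$ has $\|s_k\|\lesssim\pi_k$. By Lemma 4.3 and (4.5), it is accepted when $k$ is large. Late rejections therefore leave $\delta_{k+1}\ge\alpha_0t_0$, which proves the first claim.

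It follows that, for large $k$, all radii in Algorithm 7.1 are at least $\epsilon_k$. A retained candidate then has decrease at least $\epsilon_k^3/16$. The accepted steps tend to zero, so by (8.1) they satisfy $T_k\le\kappa\pi_k^2\le\kappa\epsilon_k^4$. For large $k$ they cannot be retained candidates. ∎

Suppose in addition that the second derivatives are Lipschitz continuous and that the regular steps follow Condition C.4 of [10]. The accepted steps are then eventually the damped Newton steps of [10, Cor. 9.1], separated by a bounded number of rejections. The q–quadratic rate shown there applies to the accepted iterates.

## 9. A lower bound

We use the following result of [6]. Unless the Exponential Time Hypothesis (ETH) fails, there is no computable function $h$ such that the existence of a clique of size $q$ in a graph with $N$ vertices can be decided in time $h(q)N^{o(q)}$.

Our reduction forces integrality through a few concave terms, as in [16], [22]. It passes from a test at the origin to a search problem in the manner of [1]. The instances have the form (1.1) with $C(y,u)=y$, so we omit $y$.

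**Theorem 9.1.** *Fix an integer $\kappa\ge1$. Consider the following task. The input is a rational $\epsilon\in(0,1)$ and a rational symmetric matrix $A$ with $\|A\|\le1$ and at most $r$ negative eigenvalues. The output is a point $u\in[0,1]^p$ with $\phi(u,\epsilon)\le\kappa\epsilon^3$ for $f(u)=\frac12u^TAu$.*

*Unless ETH fails, no algorithm solves this task in time $h(r)(\mathcal L/\epsilon)^{o(r)}$, where $\mathcal L$ is the input length and $h$ is computable.*

*Proof.* (i) Take a graph on $\{1,\dots,N\}$ and $2\le q\le N$. Introduce variables $z_0$ and $z_{ji}$ for $j\le q$ and $i\le N$. Introduce a further variable $w_{jj'ii'}$ for each $j<j'$ and each ordered pair $(i,i')$ that is not an edge, including $i=i'$. These variables form a vector $v\in\mathbb R^p$ with $p=O(N^4)$. Let

$$\begin{aligned}Q(v)={}&\sum_j\Big(\sum_iz_{ji}-z_0\Big)^2+\sum_{j,j',i,i'}\left(z_{ji}+z_{j'i'}+w_{jj'ii'}-z_0\right)^2\\&+\sum_j\sum_{i<i'}(i-i')^2z_{ji}z_{ji'},\end{aligned}$$

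where the second sum runs over the indices of the variables $w$.

For each $j$, the last inner sum equals $m_0m_2-m_1^2$, where $m_l=\sum_ii^lz_{ji}$. Hence $Q$ is a positive semi–definite form minus $2q$ squares.

If $i_1,\dots,i_q$ is a clique, set $z_0=z_{ji_j}=1$, set the other $z_{ji}$ to zero, and put $w_{jj'ii'}=1-z_{ji}-z_{j'i'}$. This is a vector of zeros and ones with $Q(v)=0$.

(ii) Suppose that there is no clique of size $q$. Let $v\ge0$ and $\varrho=Q(v)^{1/2}$. Every term of $Q(v)$ is nonnegative, so every entry of $v$ is at most $z_0+\varrho$.

Assume that $z_0>8N\varrho$, and let $z_{ji_j}$ be a largest entry among $z_{j1},\dots,z_{jN}$. Then $z_{ji_j}\ge z_0/(2N)$, and the last sum in $Q$ gives

$$\sum_{i\ne i_j}z_{ji}\le\frac{2N\varrho^2}{z_0}\le\varrho .$$

Hence $z_{ji_j}\ge z_0-2\varrho$ for every $j$. Some pair $(i_j,i_{j'})$ with $j<j'$ is not an edge. The corresponding residual in the second sum is at least $z_0-4\varrho>\varrho$, which is impossible. Therefore $z_0\le8N\varrho$, and

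$$\|v\|^2\le81N^2p\,Q(v).$$

(iii) Let $A$ be the matrix of the form $Q(v)-z_0^2/(162N^2p)$, divided by an integer of size $N^{O(1)}$ so that $\|A\|\le1$. It has at most $r=2q+1$ negative eigenvalues. By (i) and (ii), we can compute a rational $\gamma\in(0,1]$ with $1/\gamma=N^{O(1)}$ such that:

- if there is a clique, some unit vector $v\ge0$ has $v^TAv\le-\gamma$;
- if there is none, $v^TAv\ge\gamma\|v\|^2$ for all $v\ge0$.

Set $\epsilon=\gamma^3/(32\kappa)$, and let $u$ be an output for $(A,\epsilon)$.

Suppose that there is no clique and $u\ne0$. The step $-\tau u$ with $\tau=\min\{1,\epsilon/\|u\|\}$ is admissible, so

$$\tfrac\gamma2\|u\|\min\{\|u\|,\epsilon\}\le\tau f(u)\le\phi(u,\epsilon)\le\gamma^3\epsilon^2/32 .$$

This implies $\|u\|\le\gamma\epsilon/4$.

Suppose instead that there is a clique. If $\|u\|\le\gamma\epsilon/4$, then the step $\epsilon v$ is admissible, and

$$\phi(u,\epsilon)\ge\gamma\epsilon^2/2-\epsilon\|u\|\ge\gamma\epsilon^2/4>\kappa\epsilon^3,$$

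which is a contradiction.

Thus the graph has a clique of size $q$ if and only if $\|u\|>\gamma\epsilon/4$. Since $\mathcal L/\epsilon=N^{O(1)}$ and $r=2q+1$, the theorem follows from [6]. ∎

## 10. Conclusions

Under the hypotheses of [10], the KKT residual tends to zero along the whole sequence of iterates. The damped optimal decrease condition of [10] does not give second–order points in the degenerate case. Condition S.3 does, together with S.1, S.2, and tolerances tending to zero, and it does so at every limit point in $\Omega$ and on the whole critical cone. The cost of enforcing S.3 is governed by the negative eigenvalues of the reduced Hessian, not by the number of degenerate bounds.

Several questions remain open. The work bound assumes exact arithmetic and exact eigenpairs. Its exponent agrees with the conditional lower bound only up to a constant factor. In terms of the first–order tolerance $\epsilon_g=\epsilon^{3/2}$, Theorem 6.2 has the usual trust–region order $\epsilon_g^{-2}$, up to a logarithm, and not the order $\epsilon_g^{-3/2}$ known for equality constraints alone [11]. Bounds on the states are not covered.
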